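\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\val}{\bm\alpha}
\newcommand{\vbe}{\bm\beta}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\title{Near-Quadratic Multivariate Interpolation via Normal Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

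\begin{document}
\maketitle

\begin{abstract}
We are given values at $N=d^m$ points of $\F^m$, and we seek a polynomial of individual degree less than $d$ that takes these values. Mohapatra (2026) showed that for finite $\F$ and $d=\omega(1)$ this takes time $N^{2+o(1)}\poly(m,d,\log|\F|)$. His algorithm is deterministic if the Vandermonde matrix has constant co-rank or satisfies a certain Krylov condition, and is randomized otherwise.

We give a shorter proof of the whole theorem. We apply Wiedemann's method to the normal equations, whose matrix is applied to a vector by one univariate polynomial multiplication. For co-rank $c$, this gives a deterministic algorithm with $\tO((c+1)2^mN^2)$ operations over any field. For arbitrary co-rank, it gives a Las Vegas algorithm over any finite field. Neither uses fast multipoint evaluation, its transpose, or a rank computation. Multipoint evaluation is needed only for the case of the Krylov condition, and we include a one-page elementary proof of the required bound.
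\end{abstract}

\section{Introduction}

Let $d\ge2$, $m\ge1$ and $N=d^m$. An instance of \emph{multivariate interpolation} consists of points $\val_1,\dots,\val_N\in\F^m$ and a vector $\vbe\in\F^N$. An \emph{interpolant} is a polynomial $f\in\F[y_1,\dots,y_m]$ of individual degree less than $d$ with $f(\val_i)=\beta_i$ for every $i$. Its coefficient vector solves the linear system $V\vx=\vbe$, where
\[
V=(\val_i^{\vg})_{i\in[N],\ \vg\in\{0,\dots,d-1\}^m}
\]
is the multivariate Vandermonde matrix, with the monomials in a fixed order. For $m\geq 2$ this matrix can be singular even at distinct points, so an interpolant need not exist.

Mohapatra~\cite{Moh26} solved this system in near-quadratic time over finite fields. His proof runs Wiedemann's method~\cite{Wie86} on $V$, and multiplies by $V$ with the multipoint evaluation algorithm of Bhargava, Ghosh, Guo, Kumar and Umans~\cite{BGGKU24}. For constant co-rank he also multiplies by $V^\top$. This requires opening up that algorithm and transposing its stages, which involve Kakeya sets over specially chosen primes. For large co-rank he uses the Toeplitz preconditioners and the rank algorithm of Kaltofen and Saunders~\cite{KS91}.

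We prove the following theorem without any of these results, apart from Wiedemann's method, which we reprove.

\begin{theorem}\label{thm:main}
Let $c=N-\rank V$. The algorithms below are not given $c$.
\begin{enumerate}
\item[(a)] Over any field, a deterministic algorithm finds an interpolant, or reports that none exists, in $\tO((c+1)2^mN^2)$ field operations.
\item[(b)] Over any finite field, a Las Vegas algorithm does the same in expected time $\tO(2^mN^2)\poly(\log|\F|)$. Its answer is always correct.
\item[(c)] Over any finite field, suppose that the minimal polynomial of the sequence $(V^i\vbe)_{i\ge0}$ has nonzero constant term. Then an interpolant exists, and a deterministic algorithm finds one in time $(O(\log d))^mN^2\poly(m,d,\log|\F|)$.
\end{enumerate}
\end{theorem}

The main theorem of~\cite{Moh26} assumes $d=\omega(1)$ in its abstract and in its formal statements. In that range $2^m$ and $(O(\log d))^m$ are both $N^{o(1)}$. So Theorem~\ref{thm:main} gives the time bound $N^{2+o(1)}\poly(m,d,\log|\F|)$ in every case of that theorem. Full rank and constant co-rank are part (a), the general case is part (b), and the ``additional structure'' of~\cite{Moh26} is the hypothesis of part (c).

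Two things are gained along the way. Part (a) holds over all fields, and is near-quadratic for $c=N^{o(1)}$ and $d=\omega(1)$. In part (b) the answer ``no interpolant'' is certain, whereas in~\cite{Moh26} it can be wrong with small probability.

\section{Proof Overview}

\paragraph{Nonsingular system.}
If $V$ is invertible, we may solve $V^\top V\vx=V^\top\vbe$ instead. The $(\vg,\vh)$ entry of $V^\top V$ is $\sum_i\val_i^{\vg+\vh}$, which depends only on $\vg+\vh$. There are fewer than $2^mN$ such power sums, and a near-quadratic budget lets us compute all of them naively. After that, multiplying by $V^\top V$ is a convolution, and Wiedemann's method finishes the job.

\paragraph{Singular system.}
Put $W=[\,-\vbe\mid V\,]$. We want a kernel vector of $W$ whose first coordinate is nonzero. Apply Wiedemann's method to the symmetric matrix $G=W^\top W$ and the first unit vector $\ve_0$. If it solves $G\vz=\ve_0$, then no interpolant exists. Otherwise it returns a nonzero $\vz\in\ker G$. This vector can be useless in two ways: $W\vz$ may be nonzero, or the first coordinate of $\vz$ may vanish.

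In either event, a symmetric rank-one update shrinks $\ker G$ and keeps the convolution structure. Repeating this gives part (a). Alternatively, two random diagonal matrices make both events unlikely, one matrix for each. This gives part (b).

\section{Related Work}

\noindent\textbf{Interpolation at prescribed points.}
The closest work is~\cite{Moh26}, which also surveys interpolation on grids and with black-box access. We know of no other published proof of its theorem. We keep its use of deterministic Wiedemann iteration, and its idea of dealing with one kernel vector per round. Our deduction of part (c) from fast evaluation is the same as the one there.

\medskip
\noindent\textbf{Normal equations.}
The Hankel structure of $V^\top V$ is classical. Canny, Kaltofen and Lakshman~\cite{CKL89} use it in one variable, and Mourrain and Pan~\cite{MP00} develop the multivariate theory. Feichtinger, Gr\"ochenig and Strohmer~\cite{FGS95} combine the Toeplitz analogue with conjugate gradients for trigonometric polynomials.

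\medskip
\noindent\textbf{Singular black-box systems.}
The preconditioner $EW^\top DW$, with $D$ and $E$ random diagonal, is due to Eberly and Kaltofen~\cite{EK97}. See~\cite[Lemma~2.1]{Li26} for a recent use in finding kernel vectors. Certificates of inconsistency for black-box systems go back to Giesbrecht, Lobo and Saunders~\cite{GLS98}. Random low-rank updates are a known remedy for singularity in numerical analysis~\cite{SGG15}. Our contribution is to combine these ideas through the matrix $W$, with a deterministic choice of updates that preserves the Hankel structure.

\medskip
\noindent\textbf{Multipoint evaluation.}
The appendix adapts the second algorithm of~\cite{BGGKU24}, which builds on Kedlaya and Umans~\cite{KU11} and uses Chinese remaindering modulo prime powers. That algorithm needs $|\F|$ to be at most a tower in $d$ of bounded height. We let the exponent of the prime powers vary with the level of the recursion, which removes this restriction.

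\section{Organization}

Sections~\ref{sec:matvec} and~\ref{sec:krylov} prove the two tools. Sections~\ref{sec:det}, \ref{sec:rand} and~\ref{sec:special} prove parts (a), (b) and (c). Appendix~\ref{app:eval} is used only for part (c).

\section{Preliminaries and Notation}

Logarithms are to base $2$, and $\tO$ hides polylogarithmic factors. A finite field is given as $\F_\pi[t]/(\varphi)$ with $\pi$ prime, and time is measured on a RAM. We write $\vu\perp U$ if $\vu^\top\vv=0$ for all $\vv\in U$.

A polynomial $\sum_j\mu_jt^j$ \emph{annihilates} a sequence $(a_i)_{i\geq0}$ of scalars or vectors if $\sum_j\mu_ja_{i+j}=0$ for all $i$. The annihilating polynomials form an ideal, whose monic generator is the \emph{minimal polynomial}. We use these textbook facts.
\begin{itemize}
\item Over any field, products, quotients and least common multiples of univariate polynomials of degree at most $n$ take $\tO(n)$ operations. So does finding the minimal polynomial of a scalar sequence from its first $2n$ terms, provided that its degree is at most $n$ \cite[Chapters~8, 9, 11, 12]{GG03}.
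\item An irreducible polynomial of degree $k$ over a finite field $\F$ can be found in expected time $\poly(k,\log|\F|)$ \cite[Section~14.9]{GG03}.
\item A nonzero polynomial of total degree $r$ vanishes at a uniform point of $S^k$ with probability at most $r/|S|$ (the Schwartz--Zippel lemma \cite[Chapter~6]{GG03}).
\end{itemize}

Put $n=N+1$ and $W=[\,-\vbe\mid V\,]\in\F^{N\times n}$. Its rows are $\vw_1^\top,\dots,\vw_N^\top$. Coordinates of $\F^n$ are numbered $0,\dots,N$, with unit vectors $\ve_0,\dots,\ve_N$. A \emph{solution} is a vector $\vz$ with $W\vz=0$ and $z_0=1$. Thus the solutions are the vectors $(1,\vx)$ with $\vx$ the coefficient vector of an interpolant.

\section{Main Results}

\subsection{Matrix-vector multiplication by convolution}\label{sec:matvec}

\begin{lemma}\label{lem:hankel}
Let $D\in\F^{N\times N}$ and $\Delta\in\F^{n\times n}$ be diagonal. After $O(2^mN^2)$ operations of preprocessing, $W^\top DW+\Delta$ can be applied to any vector in $\tO(2^mN)$ operations.
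\end{lemma}

\begin{proof}
Compute row $0$ and column $0$ of $W^\top DW$ directly, in $O(N^2)$ operations. Applying these and $\Delta$ costs $O(N)$. The remaining block is $V^\top DV$, whose $(\vg,\vh)$ entry is $s_{\vg+\vh}$, where
\[
s_{\va}=\sum_{i=1}^N D_{ii}\,\val_i^{\va}\qquad\text{for }\va\in\{0,\dots,2d-2\}^m .
\]
At each point, every nonconstant monomial is obtained from an earlier one by one multiplication. So all the $s_{\va}$ cost $O(N(2d)^m)=O(2^mN^2)$ operations.

The map $\langle\va\rangle=\sum_j a_j(2d)^{j-1}$ is additive, and it is injective on $\{0,\dots,2d-2\}^m$. Hence $(V^\top DV\vx)_{\vg}=\sum_{\vh}s_{\vg+\vh}x_{\vh}$ is the coefficient of $t^{\langle\vg\rangle}$ in
\[
\Big(\sum_{\va}s_{\va}t^{\langle\va\rangle}\Big)\Big(\sum_{\vh}x_{\vh}t^{-\langle\vh\rangle}\Big).
\]
Up to a shift, this is one product of polynomials of degree less than $(2d)^m=2^mN$.
\end{proof}

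\subsection{A deterministic Krylov step}\label{sec:krylov}

The next lemma is Wiedemann's~\cite{Wie86}, in the coordinatewise form used in~\cite{Moh26}.

\begin{lemma}\label{lem:krylov}
Let $A\in\F^{k\times k}$ and $\vb\in\F^k$. With at most $2k$ products by $A$ and $\tO(k^2)$ further operations, one can deterministically find $\vz\in\spn\{A^i\vb:i\ge0\}$ such that
\[
A\vz=\vb,\qquad\text{or}\qquad A\vz=0\ \text{ and }\ \vz\ne0 .
\]
The first outcome occurs if the minimal polynomial $\mu$ of $(A^i\vb)_{i\geq0}$ has $\mu(0)\neq0$.
\end{lemma}

\begin{proof}
We have $\deg\mu\le k$ by Cayley--Hamilton. Compute and store $A^i\vb$ for $i<2k$. A polynomial annihilates a vector sequence exactly when it annihilates each coordinate. So $\mu$ is the least common multiple of the minimal polynomials of the $k$ coordinate sequences. These polynomials and all their partial least common multiples divide $\mu$, so we obtain $\mu$ in $k\cdot\tO(k)$ operations.

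Write $\mu(t)=tq(t)+\mu(0)$, and form $\vv=q(A)\vb$ from the stored vectors. Then $A\vv=-\mu(0)\vb$. If $\mu(0)\ne0$, return $-\vv/\mu(0)$. Otherwise return $\vv$, which is nonzero by the minimality of $\mu$.
\end{proof}

\subsection{Nonsingular systems and small co-rank}\label{sec:det}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We maintain a symmetric matrix $G=W^\top DW+\Delta$ with $D$ and $\Delta$ diagonal. Initially $D=I$ and $\Delta=0$. In each round, apply Lemma~\ref{lem:krylov} to $G$ and $\ve_0$ to get $\vz$, and carry out the first of these steps that applies.
\begin{enumerate}
\item If $G\vz=\ve_0$, report that there is no interpolant and stop.
\item If $\vw_i^\top\vz\ne0$ for some $i$, add $\vw_i\vw_i^\top$ to $G$, that is, add $1$ to $D_{ii}$.
\item If $z_0\neq0$, output the solution $\vz/z_0$ and stop.
\item Choose $j$ with $z_j\ne0$ and add $\ve_j\ve_j^\top$ to $G$, that is, add $1$ to $\Delta_{jj}$.
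\end{enumerate}
In steps 2--4 we have $G\vz=0$ and $\vz\neq0$. In steps 3 and 4 we also have $W\vz=0$.

\paragraph{Correctness.}
The output of step 3 is a solution. For step 1, suppose that solutions exist. We claim that some solution $\vz^*$ always lies in $\ker G$. This holds initially. Step 2 preserves it because $\vw_i^\top\vz^*=0$. In step 4, replace $\vz^*$ by $\vz^*-(z^*_j/z_j)\vz$. Since $W\vz=0$, $G\vz=0$ and $z_0=0$, this is again a solution in $\ker G$. Its $j$-th coordinate is zero, so it stays in the kernel after the update. This proves the claim. Now $G\vz=\ve_0$ is impossible, as it would give
\begin{equation}\label{eq:cert}
1=\ve_0^\top\vz^*=\vz^\top G\vz^*=0 .
\end{equation}

\paragraph{Time complexity.}
Steps 2 and 4 both replace $G$ by $G+\vu\vu^\top$, where $G\vz=0$ and $\vu^\top\vz\ne0$. Suppose that $(G+\vu\vu^\top)\vv=0$. Multiplying by $\vz^\top$ gives $\vu^\top\vv=0$, and then $G\vv=0$. So the new kernel is contained in the old one and does not contain $\vz$. Initially, since $\rank W\geq N-c$,
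\[
\dim\ker G\le\dim\ker W+\dim\ker W^\top\le(c+1)+c .
\]
Hence there are at most $2c+2$ rounds. By Lemmas~\ref{lem:hankel} and~\ref{lem:krylov}, each costs $\tO(2^mN^2)$ operations, including the naive computation of $W\vz$.
\end{proof}

\subsection{Arbitrary co-rank}\label{sec:rand}

Call a square matrix $D$ \emph{good} for a subspace $U$ if no nonzero $\vu\in U$ satisfies $D\vu\perp U$.

\begin{lemma}\label{lem:good}
Let $\F$ be finite and let $U\subseteq\F^k$ be a subspace. A diagonal matrix $D$ with independent uniform entries from $\F\setminus\{0\}$ is good for $U$ with probability at least $1-\dim U/(|\F|-1)$.
\end{lemma}

\begin{proof}
Let the columns of $B\in\F^{k\times r}$ be a basis of $U$. Then $D$ is good exactly when $\det(B^\top DB)\ne0$. This determinant has degree at most $r$ in the entries of $D$. It is not the zero polynomial: if $D$ is the indicator of $r$ independent rows of $B$, it equals the square of a nonzero minor. Apply the Schwartz--Zippel lemma.
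\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
In one trial, choose diagonal matrices $D\in\F^{N\times N}$ and $E\in\F^{n\times n}$ with independent uniform nonzero entries, and put $G=W^\top DW$. Apply Lemma~\ref{lem:krylov} to $EG$ and $E\ve_0$. As $E$ is invertible, the resulting $\vz$ satisfies $G\vz=\ve_0$, or is a nonzero vector in $\ker G$.

If $G\vz=\ve_0$, report that there is no interpolant. This is correct by~\eqref{eq:cert}, since every solution lies in $\ker G$. If $W\vz=0$ and $z_0\neq0$, output the solution $\vz/z_0$. Otherwise the trial fails and we repeat it.

\paragraph{Success probability.}
Let $X$ be the column space of $W$, and let $U=\spn\{\ve_0,\vw_1,\dots,\vw_N\}$. By Lemma~\ref{lem:good}, with probability at least $1-(2N+1)/(|\F|-1)$, both $D$ is good for $X$ and $E$ is good for $U$. Assume this, and let $G\vz=0$ with $\vz\ne0$. We show that the trial succeeds.

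The equation $G\vz=0$ says that $D(W\vz)\perp X$. Hence $W\vz=0$. Next, the image of $G$ lies in $U$, so every vector $(EG)^iE\ve_0$ lies in $EU$. Hence $\vz=E\vu$ for some nonzero $\vu\in U$. If $z_0=0$, then together with $W\vz=0$ we get $E\vu\perp U$, a contradiction.

\paragraph{Time complexity.}
A trial costs $\tO(2^mN^2)$ operations by Lemmas~\ref{lem:hankel} and~\ref{lem:krylov}. If $|\F|\ge4N+3$, the expected number of trials is at most $2$. Otherwise, construct an extension $K$ with $4N+3\le|K|<(4N+3)^2$ and work over $K$, at a polylogarithmic extra cost. If there is no solution over $K$, there is none over $\F$. A solution over $K$ yields one over $\F$ when we apply to each coordinate an $\F$-linear map $K\to\F$ that fixes $1$.
\end{proof}

A trial thus uses $2N+1$ random elements and fails with probability at most $(2N+1)/(|\F|-1)$. The corresponding figures in~\cite{Moh26} are $4N-2$ and $N(3N-1)/(2(|\F|-1))$.

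\subsection{Nonzero constant term}\label{sec:special}

The hypothesis of part (c) concerns powers of $V$, so here we multiply by $V$ itself. For $d=\omega(1)$, the main theorem of~\cite{BGGKU24} does this in time $N^{1+o(1)}\poly(m,d,\log|\F|)$, which already suffices for the theorem of~\cite{Moh26}. To be self-contained, we prove the following version in Appendix~\ref{app:eval}.

\begin{lemma}\label{lem:eval}
Over a finite field, $V\vx$ can be computed deterministically from $\vx$ and the points in time $(O(d\log d))^m\poly(m,d,\log|\F|)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Apply Lemma~\ref{lem:krylov} to $V$ and $\vbe$, and compute the at most $2N$ products by Lemma~\ref{lem:eval}. By hypothesis the first outcome occurs, so $V\vz=\vbe$.
\end{proof}

The three parts combine into one algorithm. Fix a constant $c_0$. Try (c), then run $2c_0+2$ rounds of (a), and use (b) only if neither has given an answer. No random bits are used when $c\le c_0$ or when the hypothesis of (c) holds.

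\appendix
\section{Proof of Lemma~\ref{lem:eval}}\label{app:eval}

We use two estimates. The first is Chebyshev's bound $\prod_{p\le r}p\ge2^r$, where $p$ runs over primes. It holds for all $r\ge41$ by~\cite[(3.16)]{RS62}. The second is
\begin{equation}\label{eq:binom}
\binom{m+k}{m}=\sum_j\binom mj\binom kj\le\Big(\sum_j\frac{(mk)^{j/2}}{j!}\Big)^2=e^{2\sqrt{mk}} .
\end{equation}

Let $r_0$ be the least integer $r\ge41$ with $r\geq4d\log r$, so that $d\le r_0=O(d\log d)$. Put $r_{i+1}=r_i^2$ and $\varepsilon_i=4d\log r_i/r_i$. Then $\varepsilon_0\le1$ and $\varepsilon_{i+1}=2\varepsilon_i/r_i$, so $\varepsilon_i\le4^{-i}$.

A \emph{task of level $i$} is to evaluate, exactly over $\Z$, a polynomial $f$ of individual degree less than $d$ with integer coefficients in $[0,r_i^m)$ at $N$ points of $\{0,\dots,r_i-1\}^m$.

\paragraph{Level $0$.}
Tabulate $f$ on $\{0,\dots,r_0-1\}^m$ by substituting one variable at a time, and look up the answers. After $j$ variables we hold $r_0^jd^{m-j}\le r_0^m$ coefficients, each computed from $d$ coefficients of the previous stage. The time is $r_0^m\poly(m,d)$.

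\paragraph{From level $i+1$ to level $i$.}
Put $r=r_i$ and $s=\lceil\varepsilon_im\rceil\le m$. The required values are nonnegative and less than
\[
d^mr^{2dm}\le r^{4dm}\le2^{rs}\le\prod_{p\le r}p^s .
\]
So by Chinese remaindering it is enough to find them modulo $p^s$ for each prime $p\le r$.

Write $f(\vy+\vh)=\sum_{\vg}f_{\vg}(\vy)\vh^{\vg}$. The Hasse derivatives $f_{\vg}$ have individual degree less than $d$, and each of their coefficients is a coefficient of $f$ times a product of binomial coefficients. Let $\va$ be a point and let $\va'\in\{0,\dots,p-1\}^m$ be its residue modulo $p$. With $|\vg|=g_1+\dots+g_m$, we have
\[
f(\va)\equiv\sum_{|\vg|<s}f_{\vg}(\va')\,(\va-\va')^{\vg}\pmod{p^s}.
\]
Reduce the coefficients of $f_{\vg}$ modulo $p^s\le r^m$. Evaluating it at the $N$ residues $\va'$ is then a task of level $i$. Since $s-1\le\varepsilon_im$, \eqref{eq:binom} shows that the number of pairs $(p,\vg)$ is at most
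\[
r\binom{m+s-1}{m}\le r_i\,e^{2m/2^i}.
\]
Forming these tasks and combining their answers takes time $N\poly(m,d,r)$ per task.

A task of level $\ell$ therefore generates at most $\prod_{i<\ell}r_ie^{2m/2^i}\le r_\ell e^{4m}$ tasks at each lower level. As $N\le r_0^m$, it is solved in time $(e^4r_0)^m\poly(m,d,r_\ell)$.

\paragraph{From $\F$ to the integers.}
Let $\F=\F_\pi[t]/(\varphi)$ and $k=\deg\varphi$. Lift each coefficient of $f$ and each coordinate of each point to a polynomial in $\Z[t]$ of degree less than $k$, with coefficients in $[0,\pi)$. The coefficients of each lift sum to less than $|\F|$.

The lifted value at $\val_i$ is a polynomial $P_i\in\Z[t]$ that reduces to $f(\val_i)$. It is a sum of $d^m$ products of at most $dm$ lifts. So it has degree less than $kdm$, and its coefficients are nonnegative and less than $Q=d^m|\F|^{dm}$. Hence they are the base-$Q$ digits of $P_i(Q)$, and $P_i(Q)<2^L$ for $L=\lceil kdm\log Q\rceil$.

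After substituting $t=Q$ in all the lifts, the numbers $P_i(Q)$ are the values of one integer polynomial at $N$ integer points. Take the least $\ell$ with $r_\ell\ge L$. Then $r_\ell\le\max(r_0,L^2)=\poly(m,d,\log|\F|)$. For each prime $p\le r_\ell$, reducing the coefficients and the points modulo $p$ gives a task of level $\ell$. The product of these primes is at least $2^L$, so Chinese remaindering recovers every $P_i(Q)$. The total time is $(e^4r_0)^m\poly(m,d,\log|\F|)$. \qed

\end{document}
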